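# Logarithmically Many Personalized Prices Clear Smoothed Markets with Nonconvexities

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Neill, Sotkiewicz, Hobbs, Rothkopf and Stewart (2005) showed that an efficient allocation of a mixed integer market becomes a competitive equilibrium when every binary activity may carry its own price. We ask how many participants need personalized prices. Take any market with $m$ inequality balance constraints and $n$ participants with bounded feasible sets. Add independent Gaussian noise of relative size $\sigma$ to every value and trade coefficient. We prove that, with high probability and for all feasible supplies at once, convex hull prices make the efficient plan the unique best response of all but $O(\log n)$ participants. Only these participants need personalized prices, which may cover their continuous as well as their binary activities. The implied constant is polynomial in $m$, $1/\sigma$, and the dimension and normalized diameter of a participant's feasible set. No pricing rule improves on the order $\log n$ in general, and without noise $n/2$ participants may need personalized prices.

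Keywords: equilibrium pricing; mixed integer programming; convex hull prices; smoothed analysis

## I. Introduction

A generator must be started before it can produce, and a smelter buys its block of power or shuts down. When decisions of this kind are present, there may be no commodity prices at which everyone willingly follows the efficient schedule. Electricity auctions meet this difficulty daily, and they settle it with payments addressed to particular participants.

O'Neill *et al.* (2005) gave such payments an equilibrium interpretation. They solve the auctioneer's mixed integer program (MIP), fix the binary variables, and read prices from the dual of the remaining linear program. Their main theorem says that these prices, one for each good and one for each binary variable, support the efficient allocation. They report that few of the additional prices were nonzero in their unit commitment models, but their bound allows every participant to need one.

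The number matters. A participant who faces the common price needs no individual contract. If almost everyone needs such a contract, the common price does little of the work of coordination.

In the worst case a linear number of contracts is unavoidable. We show that this worst case is fragile. We start from an arbitrary market with bounded feasible sets, and perturb all value and trade coefficients by independent Gaussian noise. The participants' internal constraints are left as they are. Let $Q$ bound the number of goods plus one, the inverse noise level, and the dimension and normalized diameter of each feasible set. The results are as follows.

1. With probability at least $1-n^{-2}$, every efficient allocation, for every supply vector, is supported by an equilibrium in which only $O(Q^{11}\log n)$ participants have personalized prices. The common price can be any convex hull price (Theorem 1).
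2. There is a perturbed market with $Q=2$ in which, with probability tending to one, some supplies require $\Omega(\log n)$ personalized prices, whatever the common price (Theorem 2).
3. A polynomial dependence on the inverse noise level is necessary (Proposition 1).

Section II discusses earlier work. Section III explains the prices and the idea of the proof, and Section IV gives two examples. Section V contains the formal model and the proofs. Section VI concludes.

## II. Related Literature

The search for prices in integer programs goes back to Gomory and Baumol (1960), and Scarf (1994) explains its economic importance. Our starting point is Theorem 2 of O'Neill *et al.* (2005), which we use to price the exceptional participants.

Much subsequent work concerns the amount paid outside the market. Convex hull prices (Hogan and Ring, 2003; Gribik *et al.*, 2007) minimize total lost opportunity cost, counting the value of unsold goods. Ahunbay *et al.* (2022) compare several kinds of lost opportunity cost, and Guo *et al.* (2026) derive prices from semidefinite relaxations. A bound on the total does not bound the number of recipients.

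The Shapley–Folkman lemma (Starr, 1969) does bound a number of participants: the convexified market has an optimum in which at most $m$ plans are infeasible. Hübner (2025) uses this approach to study how often exact equilibria exist. Repairing those few plans, however, generally sacrifices balance or efficiency. The efficient allocation may differ from the convexified optimum in many more places.

For integer data, proximity theorems limit that difference (Eisenbrand and Weismantel, 2020; Cslovjecsek *et al.*, 2020; Lee *et al.*, 2021; Kuhlmann and Xu, 2026). Their bounds depend on the size of the integer coefficients or subdeterminants, so they do not apply to arbitrary real coefficients.

The closest work is on random binary programs. Lueker (1982), Dyer and Frieze (1989), Borst *et al.* (2020), and Borst *et al.* (2022) prove integrality gaps of order $(\log n)^2/n$ for fixed $m$. Together with a count of small reduced costs, as in Dey *et al.* (2020), such a gap already yields logarithmically many exceptions. These results treat pure binary programs with uniform, centered, or similarly specified columns, and a right-hand side fixed in a restricted range. We allow arbitrary bounded means, continuous variables, internal constraints, and a right-hand side chosen after the noise is seen. The perturbation model is that of Spielman and Teng (2004). Röglin and Vöcking (2007) studied the smoothed running time of integer programming.

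Two ideas from this literature enter our proof. Repairing a rounded solution with nearly indifferent variables is the method of Lueker and of Dyer and Frieze. Separating Gaussian noise along and across the price vector is used by Borst *et al.* (2020). In addition, Lemma 1 adapts the volume growth argument of Lueker (1998) to vectors with unequal means. Related subset sum results for a common mean appear in Becchetti *et al.* (2022) and Borst *et al.* (2022).

## III. Prices That Most Participants Share

The auctioneer computes an efficient allocation and posts a convex hull price. Participants who choose their assigned plans at this price receive nothing further. Each of the others receives the contract of O'Neill *et al.*, which is a linear price on its own activities. This always gives an equilibrium, so the only question is how many contracts are issued.

To count them, consider the total lost opportunity cost as a function of the price direction. The proof compares two bounds on this function.

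The upper bound comes from efficiency. About $\log n$ nearly indifferent participants can correct a rounding error almost exactly. If lost opportunity cost were large in every direction, we could round a fractional allocation, correct the error, and improve on the optimum. So it is small in some direction.

The lower bound comes from the noise. Suppose many participants are dissatisfied at the posted price, and move the price in any direction. Either many of them remain clearly dissatisfied, or many come close to preferring their assigned plans. In the second case, Gaussian noise ensures that comparably many participants gain clearly by leaving the plans they preferred at the posted price. In both cases lost opportunity cost is large.

The two bounds are compatible only when the number of dissatisfied participants is logarithmic. The argument needs no bound on the duality gap or on the prices.

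## IV. Two Examples

Scarf's (1994) example shows why the exceptional contracts must be allowed to price continuous activities. A Smokestack plant has capacity 16, fixed cost 53 and marginal cost 3. A High Tech plant has capacity 7, fixed cost 30 and marginal cost 2. Both types are plentiful.

Suppose a plant is partly loaded, as one must be when demand is not an integer. If only start-ups can have personalized prices, the output price must equal that plant's marginal cost. Every running plant then loses money on its output and needs a start-up price, so the number of contracts grows with demand.

Now post the price $44/7$. All idle plants and all fully loaded High Tech plants are content. Some efficient allocation has at most one partly loaded plant. It also has at most six fully loaded Smokestack plants, because seven of them cost 707, while sixteen High Tech plants supply the same output for 704. Seven contracts therefore suffice at any demand.

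The next example shows that no such conclusion holds for all markets.

**Proposition 1:** Consider one good with zero initial supply and $n=2k$ participants who trade all or nothing. Each of $k$ sellers offers one unit at cost 1. Each of $k$ buyers wants $1+1/(2k)$ units, at total value $1+3/(4k)$. Change each quantity, cost and value by at most $\eta=1/(40k)$. Then, at every price, at least $n/2$ participants prefer to leave the efficient allocation.

**Proof:** Serving $j\ge1$ buyers takes at least $j+1$ sellers. The resulting welfare is at most $3/4-1+(2k+1)\eta<0$. Hence the only efficient allocation has no trade.

An idle seller is content only if $p\le(1+\eta)/(1-\eta)<1+0.06/k$. An unserved buyer is content only if
$$p\ge\frac{1+3/(4k)-\eta}{1+1/(2k)+\eta}>1+\frac{0.13}{k}.$$
So either all sellers or all buyers are dissatisfied. □

After all coefficients are divided by three, this market meets the normalization of Section V. With high probability it survives Gaussian noise of size $\sigma=1/(200n\sqrt{\log n})$. The number of contracts can therefore be nearly linear in $1/\sigma$.

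## V. General Formulation and Proofs

There are $n\ge2$ participants and $m\ge1$ goods. Participant $k$ chooses a plan $\xi_k=(x_k,z_k)$ from
$$X_k=\{(x,z):\ B_{k1}x+B_{k2}z\le b_k,\ x\ge0,\ z\text{ binary}\}.$$
The plan has value $c_k\xi_k$ and net consumption $A_k\xi_k\in\mathbb R^m$. Given a supply $b_0$, the auctioneer solves

**PIP** Maximize: $\sum_k c_k\xi_k$

subject to: $\sum_kA_k\xi_k\le b_0$, and $\xi_k\in X_k$ for all $k$.

An optimal solution is an *efficient allocation*. Let **CHP** be the same problem with each $X_k$ replaced by its convex hull. A *convex hull price* is an optimal multiplier $p\ge0$ for the balance constraints of CHP. By duality, every optimal solution of CHP gives each participant a maximizer of $(c_k-pA_k)\xi$ over $\operatorname{conv}X_k$.

**Definition 1:** A **competitive equilibrium with exception set $I$** consists of a feasible allocation $\xi^*$, a commodity price $p$, and row vectors $w_k$ such that

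1. $\xi_k^*$ maximizes $(c_k-pA_k-w_k)\xi$ over $X_k$ for every $k$, and
2. $w_k=0$ for every $k\notin I$.

When all activities are binary, this is the equilibrium of O'Neill *et al.* with the second condition added. Otherwise $w_k$ may also price the continuous activities of an exceptional participant.

We use their Theorem 2 in the following form. *For every efficient allocation $\xi^*$ there are $p^{IP}\ge0$ and $w_k^{IP}$ such that $\xi_k^*$ maximizes $(c_k-p^{IP}A_k)\xi-w_k^{IP}z$ over $X_k$, for every $k$.* Consequently, at any commodity price $p$, participant $k$ can be given
$$w_k=(p^{IP}-p)A_k+(0,w_k^{IP}),\tag{5.1}$$
and its assigned plan is then a best response.

Assume that each $X_k$ is bounded. A *corner* is a vertex of one of the polytopes obtained from $X_k$ by fixing $z$. Let $E_k$ be the set of corners, so that $\operatorname{conv}E_k=\operatorname{conv}X_k$. We take $|E_k|\ge2$, since a participant with only one plan can be absorbed into $b_0$. Write
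$$M_k=\begin{pmatrix}c_k\\-A_k\end{pmatrix}.$$
Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural.

**Definition 2:** A **smoothed market** with parameters $\ell$, $D$ and $\sigma\in(0,1]$ has the following properties.

1. Each $X_k$ is deterministic and has at most $\ell$ variables. Any two of its corners are at distance between $1$ and $D$.
2. $M_k=\bar M_k+\sigma G_k$, where $\bar M_k$ is deterministic, $\|\bar M_k\|\le1$, and all entries of all the $G_k$ are independent standard normal variables.

We put $Q=\max\{m+1,\ell,D,1/\sigma\}$.

Any market with bounded feasible sets can serve as the unperturbed market after a change of units. The diameter $D$ and the noise $\sigma$ are measured in those units.

**Theorem 1:** There is an absolute constant $C$ such that every smoothed market has the following property with probability at least $1-n^{-2}$. For every $b_0$ for which PIP is feasible, every efficient allocation $\xi^*$, and every convex hull price $p$, there is a set $I$ with
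$$|I|\le CQ^{11}\log n$$
such that, for each $k\notin I$, the plan $\xi^*_k$ is the unique maximizer of $(c_k-pA_k)\xi$ over $X_k$.

With the prices (5.1) on $I$, this gives a competitive equilibrium with exception set $I$ and at most $\ell|I|$ nonzero additional prices.

The proof uses four lemmas. The first supplies the correction of rounding errors. A set is *$\delta$-dense* in a ball if every point of the ball is within $\delta$ of the set.

**Lemma 1:** Let $Q\ge\max\{m,2\}$. Let $Y_1,\dots,Y_K$ be independent, with $Y_i\sim N(\mu_i,\sigma_i^2I_m)$, $\|\mu_i\|\le Q$ and $1/Q\le\sigma_i\le Q$. Let $0<\delta\le1$ and $\rho,t\ge1$. There is an absolute constant $C_0$ such that, if
$$K\ge C_0\big[Q\log(Q/\delta)+(Q\rho+t)\,Q\log Q\big],$$
then with probability at least $1-3e^{-t}$ the subset sums of the $Y_i$ are $\delta$-dense in some ball of radius $\rho$.

**Proof:** Let $Z$ be a standard normal vector. Call a set $S$ *thick* if $\Pr(x+Z/Q\in S)>3/4$ for some $x$.

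*Step 1: producing a thick set.* Let $S_j$ be the closed $\delta/2$-neighborhood of the subset sums of $Y_1,\dots,Y_j$. Then $S_j=S_{j-1}\cup(S_{j-1}+Y_j)$.

Condition on a set $S_{j-1}$ that is not thick. The vector $-Y_j$ is distributed as $Z/Q$ plus an independent vector, so $\Pr(x-Y_j\in S_{j-1})\le3/4$ for every $x$. Integrating over $x\in S_{j-1}$ shows that
$$\operatorname{vol}S_j=(1+\phi)\operatorname{vol}S_{j-1},\qquad 0\le\phi\le1,\qquad \mathbb E\phi\ge1/4.$$
Hence $\mathbb E(1+\phi)^{-1}\le1-\mathbb E\phi/2\le7/8$.

Put $W_j=\operatorname{vol}S_j/\operatorname{vol}S_0$. A superset of a thick set is thick, so induction gives
$$\mathbb E\big[\mathbf 1\{S_j\text{ is not thick}\}/W_j\big]\le(7/8)^j.$$
On the other hand, $W_j\le(1+2\sum_{i\le j}\|Y_i\|/\delta)^m$, and $(\mathbb E\|Y_i\|^m)^{1/m}\le Q+Q\sqrt{3m}\le3Q^2$. Minkowski's inequality gives $\mathbb EW_j\le(7jQ^2/\delta)^m$. By the Cauchy–Schwarz inequality,
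$$\Pr(S_j\text{ is not thick})\le(7/8)^{j/2}(7jQ^2/\delta)^{m/2}.$$
This is at most $e^{-t}$ for some $j=O(t+Q\log(Q/\delta))$.

*Step 2: producing a small ball.* Let $S$ and $S'$ be thick, with witnesses $x$ and $x'$, and let $\|v\|\le1/Q$. Translating $Z/Q$ by $v$ changes any probability by at most $1/\sqrt{2\pi}<1/2$. The events $x+Z/Q\in S$ and $x'+v-Z/Q\in S'$ therefore have probabilities summing to more than one. So $x+x'+v\in S+S'$.

It follows that a block of $O(t+Q\log(Q/\delta))$ vectors has subset sums that are $\delta$-dense in a ball of radius $1/Q$, with probability at least $1-2e^{-t}$.

*Step 3: enlarging the ball.* Use one such block. Also use $\lceil8(Q\rho+t)\rceil$ further blocks, constructed with accuracy $1/(2Q)$ and with $2$ in place of $t$. Each further block has $O(Q\log Q)$ vectors and succeeds with probability at least $1/2$. By Hoeffding's inequality, at least $2Q\rho$ of them succeed, except with probability $e^{-t}$.

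Adding the subset sums of a successful block to a ball of radius $r\ge1/Q$ gives a set containing a ball of radius $(r-1/(2Q))+1/Q$. Begin with the ball inside the $\delta$-neighborhood of the first block's subset sums. Each success increases its radius by $1/(2Q)$, so the final radius is at least $\rho$. □

We now describe the participants' choices in terms of price directions. For $\theta\in\mathbb R^{m+1}$, define the *loss*
$$L_k(\theta,\xi)=\max_{e\in E_k}\theta\cdot M_ke-\theta\cdot M_k\xi.$$
At $\theta=(1,p)$ this is the lost opportunity cost of the plan $\xi$. For a unit vector $\nu$, let $e_k=e_k(\nu)$ be a corner with zero loss, with ties broken by a fixed order. Define the *margin*
$$\gamma_k(\nu)=\min_{e\in E_k\setminus\{e_k\}}L_k(\nu,e).$$

Set $T=8Q^2$ and $a=1/(50Q^4)$. For a unit vector $u\perp\nu$ and a number $s\ge0$, let
$$F_k(\nu,u,s)=\max\big\{(s\nu+u)\cdot M_k(e-e_k):\ e\in E_k\setminus\{e_k\},\ sL_k(\nu,e)\le T\big\},$$
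where the maximum of the empty set is $-\infty$. This measures the gain from leaving $e_k$ when the direction changes from $\nu$ to $s\nu+u$.

Unusually large bids need separate care. Let $\omega_k$ be the least number in $\{1,2,4,\dots\}$ with $\|M_k\|_F\le4Q\omega_k$. Put $\tilde M_k=M_k/\omega_k$, and define $\tilde\gamma_k$ and $\tilde F_k$ using $\tilde M_k$ in place of $M_k$. This scaling leaves $e_k$ unchanged and divides all losses by $\omega_k$.

**Lemma 2:** For fixed $\nu,u,s$ and $r$,
$$\Pr(\tilde\gamma_k\le r)\le2\Pr(\gamma_k\le r),\qquad \Pr(\tilde F_k\ge-a)\le6\Pr(F_k\ge a).$$

**Proof:** Let $f$ be the density of $M_k$, which has $d\le Q^2$ entries. If $\|X\|_F\ge2Q$, then $\|X\|_F\ge2\|\bar M_k\|_F$. Hence
$$\|2X-\bar M_k\|_F^2-\|X-\bar M_k\|_F^2\ge2\|X\|_F^2,$$
and so $2^df(2X)\le2^de^{-4Q^2}f(X)\le f(X)/2$.

The density of $\tilde M_k$ equals $f(X)$ when $\|X\|_F\le2Q$. It equals $\sum_{j\ge0}2^{jd}f(2^jX)\le2f(X)$ when $2Q<\|X\|_F\le4Q$, and it vanishes elsewhere. Thus every event is at most twice as likely for $\tilde M_k$ as for $M_k$. This proves the first inequality. For the second, it remains to show that
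$$\Pr(-a\le F_k<a)\le2\Pr(F_k\ge a).\tag{5.2}$$

Condition on $\nu^{\mathsf T}G_k$. This fixes $e_k$, all losses at $\nu$, and the set of corners admitted in $F_k$, which we may assume is nonempty. The vector $g=G_k^{\mathsf T}u$ remains standard normal. We can write
$$F_k(g)=\max_j(\kappa_j+\sigma g\cdot q_j),$$
where the $q_j=e-e_k$ are distinct, $1\le\|q_j\|\le Q$, and $\kappa_j\ge-Q-T$.

Let $q(g)$ be the first maximizing $q_j$. Put $\eta=2a/\sigma$ and $\Phi(g)=g+\eta q(g)$. Then $F_k(\Phi(g))\ge F_k(g)+2a$.

The map $\Phi$ is injective. Indeed, the maximizing property gives $(g-g')\cdot(q(g)-q(g'))\ge0$. If $\Phi(g)=\Phi(g')$, the left side equals $-\eta\|q(g)-q(g')\|^2$. Thus $q(g)=q(g')$ and $g=g'$. Since $\Phi$ is a translation on each of finitely many measurable pieces, it preserves volume.

Where $F_k(g)<a$, we have $\sigma g\cdot q(g)\le a+Q+T\le2T$. The logarithm of the Gaussian density therefore falls under $\Phi$ by at most
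$$\frac{4aT}{\sigma^2}+\frac{2a^2Q^2}{\sigma^2}\le32aQ^4+2a^2Q^4<\log2.$$
Since $\Phi$ maps $\{-a\le F_k<a\}$ into $\{F_k\ge a\}$, inequality (5.2) follows. □

We next make these statements uniform over price directions. Put
$$\tau=n^{-6Q},\qquad \varepsilon=\tau^2,\qquad R=6Q^{3/2}\sqrt{\log n},$$
$$H=500Q^2\log n,\qquad K=\lceil C_1Q^5\log n\rceil,$$
where $C_1\ge500$ is a sufficiently large absolute constant.

Theorem 1 is trivial if $n\le CQ^{11}\log n$, so assume otherwise. For large $C$, each of $K,R,T,3Q$ and $1/a$ is then at most $n$. Moreover,
$$4\varepsilon R\le\tau\le a,\qquad 6Q\varepsilon\le\tau/n.\tag{5.3}$$

Fix an $\varepsilon$-net $\mathcal N$ of the nonnegative unit vectors in $\mathbb R^{m+1}$, chosen within that set. For each $\nu\in\mathcal N$, fix in the same way an $\varepsilon$-net $\mathcal N_\nu$ of the unit sphere of $\nu^\perp$. Each net can be taken to have at most $(3/\varepsilon)^Q\le n^{13Q^2}$ points. Let $\mathcal G$ consist of the multiples of $\varepsilon$ in $[0,n^{7Q}]$, so that $|\mathcal G|\le n^{10Q^2}$. Let $\Pi_\nu$ be the orthogonal projection onto $\nu^\perp$.

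**Lemma 3:** With probability at least $1-n^{-2}$, the following statements hold for all $\nu\in\mathcal N$.

(a) $Q\|M_k\|\le R$ for every $k$. In particular, $\omega_k\le n$ and $\|M_k(\xi-\xi')\|\le R$ for all $\xi,\xi'\in\operatorname{conv}E_k$.

(b) Let $J(\nu)$ be the set of participants having distinct corners $e,e'$ with $|\nu\cdot M_k(e-e')|\le\tau$. Then $|J(\nu)|<5Q$.

(c) For all $u\in\mathcal N_\nu$ and $r,s\in\mathcal G$,
$$\#\{k:\tilde\gamma_k\le r\}\le12\,\#\{k:\gamma_k\le r\}+H,$$
$$\#\{k:\tilde F_k\ge-a\}\le12\,\#\{k:F_k\ge a\}+H.$$

(d) Let $U(\nu)$ consist of the $K$ participants with the smallest margins, and let $f_k\ne e_k$ be a corner attaining the margin of $k$. Then $\sum_{k\in U(\nu)}\|\Pi_\nu M_k\|\le3QK$. Also, the subset sums of the vectors $\Pi_\nu M_k(f_k-e_k)$, $k\in U(\nu)$, are $\varepsilon$-dense in a ball of radius $QR$ in $\nu^\perp$.

**Proof:** (a) The norm of a standard Gaussian $i\times j$ matrix exceeds $\sqrt i+\sqrt j+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt{8\log n}$. The total failure probability is at most $n^{-3}$.

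(b) A packing argument gives $|E_k|\le(2D+1)^\ell\le n^Q$. Each $\nu\cdot M_k(e-e')$ is normal with standard deviation at least $\sigma$. Therefore
$$\Pr(k\in J(\nu))\le|E_k|^2\tau/\sigma\le n^{1-4Q}.$$
By independence, $\Pr(|J(\nu)|\ge5Q)\le(n^{2-4Q})^{5Q}\le n^{-15Q^2}$. Summing over $\mathcal N$ gives at most $n^{-2Q^2}$.

(c) Suppose that events $\mathcal A,\mathcal B$ satisfy $\Pr(\mathcal A)\le6\Pr(\mathcal B)$. Then
$$\mathbb E\exp(\mathbf 1_{\mathcal A}/12-\mathbf 1_{\mathcal B})\le1+(e^{1/12}-1)\Pr(\mathcal A)-(1-e^{-1})\Pr(\mathcal B)\le1.$$
Apply this to the events of Lemma 2 and multiply over the independent participants. By Markov's inequality, each inequality in (c) fails with probability at most $e^{-H/12}\le n^{-41Q^2}$. There are at most $2n^{36Q^2}$ such inequalities.

(d) Condition on all the rows $\nu^{\mathsf T}G_k$. This fixes $U(\nu)$ and the corners $e_k,f_k$, and does not affect the law of the matrices $\Pi_\nu G_k$. Apply Lemma 1 with $\delta=\varepsilon$, $\rho=QR$ and $t=15Q^2\log n$. It requires $O(Q^5\log n)$ vectors, which determines our choice of $C_1$.

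The sum of $\|\Pi_\nu G_k\|_F^2$ over $U(\nu)$ is chi-squared with at most $KQ^2$ degrees of freedom. It exceeds $4KQ^2$ with probability at most $e^{-KQ^2/2}\le n^{-15Q^2}$. Otherwise the Cauchy–Schwarz inequality gives $\sum_{k\in U(\nu)}\|\Pi_\nu M_k\|\le K+2QK\le3QK$. Summing over $\mathcal N$, part (d) fails with probability at most $4n^{-2Q^2}$.

The four failure probabilities total less than $n^{-2}$. □

The event in Lemma 3 does not involve $b_0$. Assume from now on that it holds; the rest of the proof of Theorem 1 is deterministic.

Fix $b_0$, let $v^*$ be the optimal value of PIP, and put $y^\circ=(v^*,-b_0)$. The *outcome* of a list of plans is $\sum_kM_k\xi_k$. By optimality, no list of corners has an outcome exceeding $y^\circ$ in every coordinate. Define
$$\Lambda(\theta)=\sum_k\max_{e\in E_k}\theta\cdot M_ke-\theta\cdot y^\circ.$$
If $\theta\ge0$ and the plans $\xi_k\in\operatorname{conv}E_k$ have outcome at least $y^\circ$, then
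$$\Lambda(\theta)\ge\sum_kL_k(\theta,\xi_k).\tag{5.4}$$
Every term on the right is nonnegative. Inequality (5.4) applies both to efficient allocations and to optimal solutions of CHP.

**Lemma 4:** Let $\nu\in\mathcal N$, and suppose that at least $K$ participants have $\gamma_k(\nu)\le r$. Then there is a unit vector $\theta=\alpha\nu+\beta u\ge0$, with $\alpha,\beta\ge0$ and $u\perp\nu$ a unit vector, such that
$$\Lambda(\theta)\le6Q^2K\beta+Kr\alpha+3Q\varepsilon.$$

**Proof:** Write $U=U(\nu)$, and let $\zeta$ be the center of the ball in Lemma 3(d). Then $\|\zeta\|\le3Q^2K+\varepsilon$. Consider the compact convex set
$$\mathcal C=\sum_{k\notin U}M_k\operatorname{conv}E_k+\sum_{k\in U}M_ke_k+\zeta-Kr\nu.$$
We claim that no $y\in\mathcal C$ satisfies $y\ge y^\circ+2\varepsilon\mathbf 1$.

Suppose that one does. By the Shapley–Folkman lemma in $\mathbb R^{m+1}$, it has a representation in which all but $m+1$ of the plans outside $U$ are corners. Replace each of those remaining plans by $e_k$. The resulting change $\Delta$ in the outcome satisfies $\nu\cdot\Delta\ge0$ and $\|\Pi_\nu\Delta\|\le QR$.

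By Lemma 3(d), we can switch some participants in $U$ from $e_k$ to $f_k$ so that their total projected change is within $\varepsilon$ of $\zeta-\Pi_\nu\Delta$. Their total change along $\nu$ is at least $-Kr$. Because $\nu\ge0$, the resulting list of corners has outcome at least $y-\varepsilon\mathbf 1\ge y^\circ+\varepsilon\mathbf 1$. This contradicts optimality and proves the claim.

Separating $\mathcal C$ from the shifted orthant gives a unit vector $\theta\ge0$ with
$$\max_{y\in\mathcal C}\theta\cdot y\le\theta\cdot y^\circ+2Q\varepsilon.$$
Write $\theta=\alpha\nu+\beta u$ with $\beta\ge0$. Here $\alpha=\theta\cdot\nu\ge0$. For $k\in U$, the corner $e_k$ is best at $\nu$, so $L_k(\theta,e_k)\le\beta Q\|\Pi_\nu M_k\|$. These losses total at most $3Q^2K\beta$. Hence
$$\Lambda(\theta)\le3Q^2K\beta+\beta\|\zeta\|+Kr\alpha+2Q\varepsilon,$$
which gives the stated bound. □

**Proof of Theorem 1:** Fix $\xi^*$ and $p$, and let $\bar\xi$ be an optimal solution of CHP.

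*Few plans are not corners.* If $\xi^*_k$ is not a corner, it lies in the relative interior of a face of positive dimension of the polytope with $z=z^*_k$. By the theorem of O'Neill *et al.*, the function $(1,p^{IP})\cdot M_k\xi$ is constant on that face. It therefore takes equal values at two corners. Choose $\nu'\in\mathcal N$ within $\varepsilon$ of the unit vector in direction $(1,p^{IP})$. Since $\varepsilon R\le\tau$, we have $k\in J(\nu')$. Thus fewer than $5Q$ plans are not corners.

*The set to be counted.* Choose $\nu\in\mathcal N$ within $\varepsilon$ of the unit vector in direction $(1,p)$, and write $e_k=e_k(\nu)$. For $k\notin J(\nu)$, the margin exceeds $\tau>\varepsilon R$. Hence $e_k$ is the unique best response to $p$, even in $\operatorname{conv}X_k$. In particular,
$$\bar\xi_k=e_k\qquad\text{for }k\notin J(\nu).\tag{5.5}$$
Let
$$V=\{k\notin J(\nu):\ \xi_k^*\text{ is a corner other than }e_k\},\qquad N=|V|.$$
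We take $I=V\cup J(\nu)\cup J(\nu')$. It suffices to prove $N\le400KT/a$, since this number is $O(Q^{11}\log n)$. Suppose instead that $N>400KT/a$. Then $N>10^7K$, and we also have $K\ge\max\{H,5Q\}$.

*An upper bound on $\Lambda$.* For $k\in V$, put
$$d_k=M_k(\xi^*_k-e_k),\qquad\lambda_k=L_k(\nu,\xi^*_k)/\omega_k.$$
Then $\tau/n\le\lambda_k\le R$ and $\|d_k\|\le4Q^2\omega_k$. Let $r$ be a median of the $\lambda_k$. Each of the sets
$$V^-=\{k\in V:\lambda_k\le r\},\qquad V^+=\{k\in V:\lambda_k\ge r\}$$
has at least $N/2$ members.

Every $k\in V^-$ has $\tilde\gamma_k\le r$. Apply Lemma 3(c) at a point of $\mathcal G$ in $[r,2r]$. At least $(N/2-H)/12\ge K$ participants have margin at most $2r$. Lemma 4 therefore provides $\theta=\alpha\nu+\beta u\ge0$ with
$$\Lambda(\theta)\le6Q^2K\beta+2Kr\alpha+3Q\varepsilon\le K(T\beta+3r\alpha).\tag{5.6}$$
The last step uses (5.3) and $\max\{\alpha,\beta\}\ge1/2$.

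*Case 1: $\alpha r\ge T\beta$.* Here $\alpha>0$, and (5.6) gives $\Lambda(\theta)\le4K\alpha r$. For $k\in V^+$,
$$L_k(\theta,\xi^*_k)\ge-\theta\cdot d_k\ge\omega_k(\alpha r-4Q^2\beta)\ge\alpha r/2.$$
Applying (5.4) to $\xi^*$ gives $\Lambda(\theta)\ge N\alpha r/4$. Thus $N\le16K$, a contradiction.

*Case 2: $\alpha r<T\beta$.* Here $\beta>0$, and (5.6) gives $\Lambda(\theta)\le4KT\beta$. Since $\alpha/\beta<T/r\le n^{7Q}$, we can round $\alpha/\beta$ down to a point $s\in\mathcal G$. Choose $\hat u\in\mathcal N_\nu$ within $\varepsilon$ of $u$, and put $\hat\theta=s\nu+\hat u$. For any two corners of any participant,
$$|(\theta/\beta-\hat\theta)\cdot M_k(e-e')|\le2\varepsilon R\le a/2.\tag{5.7}$$

Suppose first that at least $N/4$ members of $V^-$ satisfy $\hat\theta\cdot d_k<-a\omega_k$. By (5.7), each has $L_k(\theta,\xi^*_k)\ge a\beta/2$. Applying (5.4) to $\xi^*$ gives $\Lambda(\theta)\ge Na\beta/8$.

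Otherwise, at least $N/4$ members of $V^-$ satisfy $\hat\theta\cdot d_k/\omega_k\ge-a$. They also satisfy $s\lambda_k\le T$, so the corner $\xi^*_k$ is admitted in the maximum defining $\tilde F_k(\nu,\hat u,s)$. Thus $\tilde F_k\ge-a$ for each of them. By Lemma 3(b) and (c), at least
$$(N/4-H)/12-5Q\ge N/50$$
participants outside $J(\nu)$ have $F_k(\nu,\hat u,s)\ge a$. By (5.5) and (5.7), each of these has $L_k(\theta,\bar\xi_k)\ge a\beta/2$. Applying (5.4) to $\bar\xi$ gives $\Lambda(\theta)\ge Na\beta/100$.

In both alternatives, $Na\beta/100\le4KT\beta$. This contradicts $N>400KT/a$ and completes the proof. □

As in the definition of O'Neill *et al.*, market clearing here means that the balance inequalities hold. A good with a positive convex hull price may be partly unsold. The unsold amount is at most $|I|R$, because its constraint is tight at $\bar\xi$, and $\bar\xi$ agrees with $\xi^*$ outside $I$.

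We finish by showing that a different common price cannot improve the order of the bound.

**Theorem 2:** Consider the smoothed market with $m=1$, $X_k=\{0,1\}$, $\bar M_k=0$ and $\sigma=1$, so that $Q=2$. There is an absolute constant $c>0$ such that the following holds with probability tending to one as $n\to\infty$. There is an interval of supplies $b_0$, of length $\sqrt2$, on which PIP is feasible. For all $b_0$ in this interval outside a set of length $o(1)$, every equilibrium supporting an efficient allocation has at least $\lfloor c\log n\rfloor$ exceptions.

**Proof:** Put $\nu=(1,1)/\sqrt2$ and $u=(1,-1)/\sqrt2$. A vector $\alpha\nu+\beta u$ is nonnegative exactly when $|\beta|\le\alpha$.

Identify an allocation with the set $S$ of participants whose decisions differ from $e_k(\nu)$, and let $y(S)$ be its outcome. With $\gamma_k=|\nu\cdot M_k|$ and $h=\nu\cdot y(\emptyset)$,
$$\nu\cdot y(S)=h-\gamma(S),\qquad\text{where }\gamma(S)=\sum_{k\in S}\gamma_k.$$

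*Each allocation is efficient for few supplies.* Take $K=\lceil C'\log n\rceil$, with $C'$ large enough for Lemma 1 with $\delta=1/n$, $\rho=1$ and $t=\log n$. For large $n$, $\Pr(\gamma_k\le4K/n)\ge2K/n$. So, with probability tending to one, the $K$ smallest margins are at most $4K/n$.

The components $u\cdot M_k$ are independent of the components $\nu\cdot M_k$. With probability tending to one, Lemma 1 therefore gives an interval $\mathcal I$ of length 2 with the following property. For every $s\in\mathcal I$, some $S$ satisfies $\gamma(S)\le4K^2/n$ and $|u\cdot y(S)-s|\le1/n$.

Put $\eta=(4K^2+1)/n$ and $y_s=(h-\eta)\nu+su$. Let $b_0(s)$ be minus the second coordinate of $y_s$. These supplies fill an interval of length $\sqrt2$. The allocation just found satisfies $y(S)\ge y_s$, so it is feasible at $b_0(s)$. Every efficient allocation $S^*$ at that supply then also satisfies $y(S^*)\ge y_s$. Consequently,
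$$\gamma(S^*)\le\eta,\qquad|u\cdot y(S^*)-s|\le\eta.\tag{5.8}$$
Thus a given allocation is efficient only for a set of $s\in\mathcal I$ of length at most $2\eta$.

*Few allocations have few exceptions.* Call $S$ *cheap* if $\gamma(S)\le\eta$. Choose a constant $A$ with $n\eta\le A^2\log^2n$. Each $\gamma_k$ has density at most one, so the expected number of cheap sets of size $j\ge1$ is at most
$$\binom nj\frac{\eta^j}{j!}\le\Big(\frac{eA\log n}{j}\Big)^{2j}.$$
Let $j_0=\lceil2eA\log n\rceil$ and $q=\lfloor c\log n\rfloor$. For small enough $c$, Markov's inequality shows that, with probability tending to one, every cheap set has fewer than $j_0$ members, and at most $n^{1/4}$ cheap sets have at most $q$ members. Decreasing $c$ if necessary, we also have $(e(j_0+q)/q)^q\le n^{1/4}$ for large $n$.

For a real price $p$, let $S_p$ be the allocation that accepts exactly the bids with positive profit. Each decision changes at most once as $p$ increases, and $S_1=\emptyset$. The sets $S_p$ therefore form two chains under inclusion, one for $p\ge1$ and one for $p\le1$. Almost surely, no price leaves two participants indifferent.

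Suppose a cheap allocation $S$ is supported at price $p$ with fewer than $q$ exceptions. Then $|S\triangle S_p|\le q$, and so $|S_p|\le j_0+q$. There are at most $2(j_0+q+1)$ such sets $S_p$. For each, there are at most $n^{1/4}$ choices of $S_p\setminus S$. There are also at most $n^{1/4}$ choices of the cheap set $S\setminus S_p$. Hence there are $O(n^{1/2}\log n)$ such allocations in all.

By (5.8), the supplies at which any of them is efficient have total length $O(\eta\,n^{1/2}\log n)=o(1)$. □

## VI. Conclusions, Applications, and Extensions

The equilibrium of O'Neill *et al.* allows one additional price for every binary activity. In smoothed markets with $Q$ fixed, personalized prices for order $\log n$ participants are sufficient and, in general, necessary. Efficiency and feasibility are exact for the perturbed data.

There are two consequences for auction design in this model. First, the common price can be a convex hull price. An auctioneer who pays lost opportunity costs instead of using (5.1) thus keeps the known minimality of convex hull pricing and has only $O(\log n)$ recipients. Second, every participant outside the exception set has a unique best response, so it needs no quantity instruction.

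The results have clear limits. The exponent of $Q$ has not been optimized, and the bound is informative only when there are many more participants than goods. The noise affects every value and trade coefficient, including those that were zero. We have not treated perturbations that preserve a network's sparsity, or exact equality constraints. Bids are taken as given, and the financing of the exceptional contracts is not addressed. The best dependence on $m$ and $\sigma$, and an extension to sparse perturbations, are natural next questions.
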